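\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage[left=1in,right=1in,top=1in,bottom=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\title{On Limits of Approximate Solutions of Ill-Posed\\ Stochastic Differential Algebraic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ill-posed Stochastic Differential-Algebraic Equation (SDAE) has no solution, but its constraint can often be met within a tolerance $\eps$ with unit probability. This article determines what such approximate solutions converge to and what they cost. The equations are smooth and nonlinear, are posed on a bounded state space, and have $p$ constraints and $p$ algebraic variables. The algebraic variables enter only the drift, affinely. They reach all constraints after the same number $r$ of differentiations, and the noise does not arrive earlier. The number $r$ is arbitrary. An energy of order $\eps^{-2/(2r-1)}$ is shown to suffice. Away from the boundary of the state space, the limits of approximate solutions with energy of this order are exactly the solutions of a stochastic differential equation with $p(p-1)/2$ new free variables, which multiply Lie brackets of the control fields. The limit is therefore independent of the method if and only if a Frobenius condition holds on the hidden constraint set. When this set does not meet the boundary, the leading constant of the least energy, over possibly randomized controls, is the value of a control problem for the new variables.\\
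\textbf{Keywords:} Stochastic Differential Algebraic Equations, ill-posed equations, high index, approximate solution with unit probability, state constraints, Lie brackets.
\end{abstract}

\section{Introduction}
Mechanical linkages, electrical circuits and systems that must follow a prescribed path are described by Differential-Algebraic Equations (DAEs). Random forcing turns them into Stochastic Differential-Algebraic Equations (SDAEs). If the noise pushes the state across the constraint and the algebraic variable acts only on the drift, then the SDAE has no solution. Suthar and Raha \cite{SR,SR2} call such equations \textit{ill-posed}. They propose to relax the constraint $g(x)=0$ to $|g(x)|\le\eps$, with unit or with bounded probability, and they observe that their constructions degenerate as $\eps\to0$. Two questions remain. Does the state converge to a process that is independent of the method, and so deserves to be called the solution? How large does the algebraic variable have to be?

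The theory of nonlinear SDAEs mostly concerns index 1 \cite{Winkler,STT}. Linear equations of higher index are treated in \cite{AF,LNW}. Limits are known for particular ways of enforcing a constraint, namely a given strong restoring drift \cite{Katz,CLV} and conditioning of Brownian motion on a thin tube \cite{SSWW}. The formula of Katzenberger \cite{Katz} already shows that the limit can depend on the restoring drift. That small fast oscillations produce motion along Lie brackets is classical \cite{McShane,KJ}. The cost of confining a diffusion to a fixed domain is studied in \cite{LL,DE,LT}.

The closest work on cost that we know is by Cai, Rosenbaum and Tankov \cite{CRT}. They bound the cost of accurate tracking by a linear program over stationary measures, a device also used in the averaging of controlled diffusions \cite{Kushner,BG}, and we use it too. Their target is exogenous, so the choice of control does not affect the limit. In an SDAE it does, and the limit and the cost have to be found together. To our knowledge the set of all limits has not been determined before, for any index.

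We consider smooth equations on a bounded state space, with $p$ constraints and $p$ algebraic variables that enter the drift affinely and do not enter the diffusion. We assume a common relative degree $r\ge1$ (definition \ref{def:degree}). The \textit{energy} of an approximate solution is the mean square integral of its algebraic variable. The main results are the following.
\begin{itemize}
\item A smooth feedback gives approximate solutions with unit probability and energy $O(\eps^{-2/(2r-1)})$. If instead the noise reaches the constraint before the algebraic variable, and does not vanish on the state space, then the lifetime of approximate solutions tends to zero.
\item Away from the boundary of the state space, the limits of approximate solutions with energy of this order are exactly the solutions of equation \eqref{eq:limit}, which contains $p(p-1)/2$ new free variables. The least energy needed to obtain each limit is also determined (theorem \ref{thm:main}).
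\item At this order of energy, the limit is unique for every initial condition if the control fields satisfy the Frobenius condition on the hidden constraint set. It is not unique for an initial condition at which the condition fails (corollary \ref{cor:frob}).
\item If the hidden constraint set does not meet the boundary of the state space, then the least energy is $(V+o(1))\eps^{-2/(2r-1)}$, where $V$ is the value of a control problem for the new variables (corollary \ref{cor:energy}). Randomized controls are allowed here.
\end{itemize}
Section \ref{sec:prelim} contains definitions and quoted results. The limit equation is derived in section \ref{sec:index}. Existence of approximate solutions is discussed in section \ref{sec:exist}. Section \ref{sec:limits} contains the main theorem, its consequences, examples, and a comparison of the two notions of approximate solution. Section \ref{sec:conclusion} concludes.

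\section{Preliminaries}\label{sec:prelim}
We consider the completely high index SDAE
\begin{subequations}\label{eq:sdae}
\begin{align}
dx&=(f(x)+G(x)u)\,dt+\sigma(x)\,dW_t,\qquad x(0)=x_0,\label{eq:sde}\\
0&=g(x).
\end{align}
\end{subequations}
Here $x\in\R^n$ is the state variable, $u\in\R^p$ is the algebraic variable, $g$ has values in $\R^p$, and $W$ is a $d$-dimensional Wiener process. The columns of $G$ and $\sigma$ are written $G_i$ and $\sigma_j$. The state space $U\ni x_0$ is bounded and open, and all coefficients are smooth near $\bar U$. Time dependence and a noisy constraint $g(x)+\int\Gamma(x)dW=0$ are included by adding state variables, as in \cite{SR}. We fix $T<\infty$. Filtrations satisfy the usual conditions and may be larger than that of $W$.

\begin{definition}
An \textbf{$\eps$-approximate solution with unit probability} is a triple $(x,u,\tau)$ with the following properties. The \textbf{lifetime} $\tau\le T$ is a stopping time, $u$ is progressively measurable with $\int_0^\tau|u|^2dt<\infty$, and $x$ solves \eqref{eq:sde} on $[0,\tau]$. Almost surely,
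\[x_t\in\bar U\quad\text{and}\quad |g(x_t)|\le\eps\qquad\text{for all }t\le\tau .\]
Its \textbf{energy} is $\cE=\E\int_0^\tau|u|^2dt$.
\end{definition}
Unlike \cite{SR}, we do not require $u$ to be an Ito process. The state is frozen after its lifetime. We say ``approximate solution'' for short, and write $\cE_\eps$ for the energies of a family indexed by $\eps\to0$. Constants $c,C>0$ do not depend on $\eps$.

If $\phi\in C^{k-1}[t-h,t]$, then Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{eq:taylor}
h^{j-1}|\phi^{(j-1)}(t)|\le C\Big(\sup_{[t-h,t]}|\phi|+h^{k-1}\osc_{[t-h,t]}\phi^{(k-1)}\Big),\qquad 1\le j\le k .
\end{equation}
We also use two published results.

\textit{Superposition principle} \cite[Theorem 2.5]{Trevisan}. Let $b$ be Borel, $\Sigma$ a constant matrix, and $\nu$ a probability measure with $\int|b|d\nu<\infty$. Suppose that $\int(b\cdot\nabla\phi+\frac12\tr(\Sigma\Sigma^TD^2\phi))d\nu=0$ for all $\phi\in C_c^\infty$. Then on any bounded time interval $dY=b(Y)ds+\Sigma\,dB$ has a weak solution whose law is $\nu$ at every time.

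\textit{Convergence of integrals} \cite[Theorem 2.2]{KP}. Suppose that continuous adapted pairs $(H^k,Z^k)$ converge in law to $(H,Z)$. Suppose that each component of $Z^k$ is a Wiener process or has total variation with expectation bounded in $k$. Then $(H^k,Z^k,\int H^kdZ^k)$ converges in law to $(H,Z,\int HdZ)$.

\section{Index of the SDAE and the limit equation}\label{sec:index}
We Ito differentiate the constraint until the algebraic variable appears. Let
\[\mathcal L\phi=D\phi\,f+\tfrac12\sum_jD^2\phi(\sigma_j,\sigma_j),\qquad g_1=g,\qquad g_{k+1}=\mathcal Lg_k .\]
\begin{definition}\label{def:degree}
The SDAE has \textbf{relative degree} $r\ge1$ if, near $\bar U$,
\[Dg_k\,G=0\ \text{ and }\ Dg_k\,\sigma=0\ \text{ for }k<r,\qquad Q:=Dg_r\,G\ \text{ is invertible}.\]
Its \textbf{hidden constraint set} is $M=\{x\in\bar U:\ g_1(x)=\dots=g_r(x)=0\}$.
\end{definition}
For $\sigma=0$ this describes a DAE of index $r+1$. Except in section \ref{sec:necessary}, we assume that the relative degree is $r$ and that $x_0\in M\cap U$. Put
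\[S=Dg_r\,\sigma,\qquad a=SS^T,\qquad N=GQ^{-1}.\]
Along a solution of \eqref{eq:sde}, the processes $y_k=g_k(x)$ satisfy
\[dy_k=y_{k+1}dt\quad(k<r),\qquad dy_r=w\,dt+S(x)\,dW,\qquad w=Q(x)u+g_{r+1}(x).\]
If $S\equiv0$, then $w=0$ gives an exact solution. If $S(x_0)\neq0$, then $y_r$ has positive quadratic variation and there is no exact solution. This is the ill-posed case.

For $\eps\le1$ we introduce
\[\delta=\eps^{1/(2r-1)},\qquad Y_k=\delta^{-2(r-k)-1}y_k,\qquad v=\delta w,\]
and write $y=(y_1,\dots,y_r)$, $Y=(Y_1,\dots,Y_r)$. The bound $|g|\le\eps$ becomes $|Y_1|\le1$. In the \textit{fast time} $s=t/\delta^2$, with the Wiener process $B_s=\delta^{-1}W_{\delta^2s}$,
\begin{equation}\label{eq:fast}
dY_k=Y_{k+1}\,ds\quad(k<r),\qquad dY_r=v\,ds+S(x)\,dB,\qquad Y(0)=0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:uv}
\delta u=Q(x)^{-1}\big(v-\delta g_{r+1}(x)\big).
\end{equation}

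To see how the state moves along $M$, we remove the large term $Gu$ by a change of variable. Let $\mathfrak A$ be the space of skew-symmetric $p\times p$ matrices. For $b,b'\in\R^p$ define $b\wedge b'\in\mathfrak A$ by $(b\wedge b')^{ik}=\frac12(b^ib'^k-b^kb'^i)$. With $[X,X']=DX'\,X-DX\,X'$ and $\alpha\in\mathfrak A$, put
\begin{gather*}
\cR(x)\alpha=\sum_{i<k}\alpha^{ik}[N_i,N_k](x),\qquad \bar\sigma=\sigma-NS,\\
\bar f=f-Ng_{r+1}-\sum_{i,j}S_{ij}\,DN_i\,\sigma_j+\frac12\sum_{i,k}a_{ik}\,DN_i\,N_k .
\end{gather*}
\begin{lemma}\label{lem:pi}
Let $\Pi(x)=x-\sum_ig_r^iN_i+\frac12\sum_{i,k}g_r^ig_r^k\,DN_i\,N_k$. Uniformly on $\bar U$, the functions $\Pi-x$, $\mathcal L\Pi-\bar f$ and $D\Pi\,\sigma-\bar\sigma$ are $O(|g_r|)$, and
\[D\Pi\,Nw=\cR\,(g_r\wedge w)+O(|g_r|^2|w|).\]
Furthermore, $\cR(x)=0$ if and only if the \textbf{Frobenius condition} holds at $x$, that is, $[G_i,G_k](x)\in\operatorname{span}G(x)$ for all $i,k$.
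\end{lemma}
\begin{proof}
The first statement follows from the product rule, with $\mathcal Lg_r=g_{r+1}$ and $Dg_r\,\sigma=S$. Since $Dg_r\,N=I$,
\[D\Pi\,N_k=-\sum_ig_r^i\,DN_i\,N_k+\frac12\sum_ig_r^i\,(DN_k\,N_i+DN_i\,N_k)+O(|g_r|^2)=\frac12\sum_ig_r^i[N_i,N_k]+O(|g_r|^2).\]
The frames $G$ and $N$ span the same distribution, so the Frobenius condition is the same for both. Finally $Dg_r[N_i,N_k]=0$, and $\ker Dg_r$ meets $\operatorname{span}G$ only in $0$.
\end{proof}
Although $y_r$ is small, $y_r\wedge w=Y_r\wedge v$ is of order one. Its average will survive in the limit as a new variable. We extend $\bar f,\bar\sigma,\cR$ from $\bar U$ to smooth functions with compact support, and set
\[\gamma=\frac{2r}{2r-1}.\]
\begin{definition}
A \textbf{generalized solution} is a triple $(z,\alpha,\tau)$ with the following properties. The lifetime $\tau\le T$ is a stopping time, and $\alpha$ is progressively measurable with values in $\mathfrak A$ and $\E\int_0^\tau|\alpha|^\gamma dt<\infty$. On $[0,\tau]$ the process $z$ stays in $\bar U$ and solves
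\begin{equation}\label{eq:limit}
dz=\big(\bar f(z)+\cR(z)\alpha_t\big)dt+\bar\sigma(z)\,dW_t,\qquad z(0)=x_0 .
\end{equation}
The solution $z^0$ of \eqref{eq:limit} with $\alpha=0$ is called the \textbf{canonical solution}.
\end{definition}

\section{Existence of approximate solutions}\label{sec:exist}
\subsection{Sufficient condition}
We confine the chain \eqref{eq:fast} with a logarithmic barrier, in the spirit of \cite{LL} and of funnel control \cite{IRS}. It will matter later that a small noise can be confined at a small cost.
\begin{lemma}\label{lem:barrier}
Let $0<\kappa\le1$ and $\Theta>0$. There are an open set $O\ni0$ in $\R^{rp}$ and a smooth map $K:O\to\R^p$ with the following property. If $\theta$ is progressively measurable, $|\theta|\le\Theta$, and
\[de_k=e_{k+1}ds\quad(k<r),\qquad de_r=K(e)\,ds+\theta\,dB,\qquad e(0)=0,\]
then almost surely $e$ never leaves $O$ and $|e|\le\kappa$. For bounded stopping times $\tau$,
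\[\E\int_0^\tau|K(e)|^2ds\le C_{\kappa,\Theta}\,\E\int_0^\tau|\theta|^2ds .\]
\end{lemma}
\begin{proof}
Let $\xi=\sum_{k=1}^r\binom{r-1}{k-1}e_k=(1+\partial_s)^{r-1}e_1$. With zero initial data, $(1+\partial_s)^{-1}$ has norm at most $1$ and $\partial_s(1+\partial_s)^{-1}$ has norm at most $2$, on both $L^\infty(0,t)$ and $L^2(0,t)$. Hence $\|e_k\|\le2^{k-1}\|\xi\|$ in both norms. Put $b=2^{-r}\kappa$, $O=\{|\xi|<b\}$, $\Phi(\xi)=-\log(1-|\xi|^2/b^2)$ and
\[K(e)=-\sum_{k<r}\binom{r-1}{k-1}e_{k+1}-(\Theta^2+1)\nabla\Phi(\xi).\]
Then $d\xi=-(\Theta^2+1)\nabla\Phi\,ds+\theta\,dB$. Also
\[D^2\Phi=\frac{2+\xi\cdot\nabla\Phi}{b^2}\,I+\nabla\Phi\otimes\nabla\Phi\le\Big(\frac3{b^2}+2|\nabla\Phi|^2\Big)I .\]
So the drift of $\Phi(\xi)$ is at most $-|\nabla\Phi|^2+\frac32b^{-2}|\theta|^2$. Stopping at high levels of $\Phi$ shows that $\xi$ never reaches $|\xi|=b$, and that $\E\int_0^\tau|\nabla\Phi|^2ds\le\frac32b^{-2}\E\int_0^\tau|\theta|^2ds$. Since $|\xi|\le b^2|\nabla\Phi|$, both claims follow from the bounds on $e_k$.
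\end{proof}
\begin{proposition}\label{prop:exist}
For every $\eps\le1$ there is a smooth state feedback $u=u_\eps(x)$ that gives an $\eps$-approximate solution up to time $T$ or the exit time from $U$, whichever comes first. Its energy is at most $C\eps^{-2/(2r-1)}$. If $M\subset U$ and $\eps$ is small, the lifetime is $T$ almost surely.
\end{proposition}
\begin{proof}
Take $\kappa=1$ and $v=K(Y)$ in \eqref{eq:uv}, and apply lemma \ref{lem:barrier} with $\theta=S(x)$. Then $|Y|\le1$ and $\E\int|v|^2dt\le C$. In particular $|y|\le\delta$. If $M\subset U$, then $|y|\ge c$ on $\partial U$, so $\partial U$ is not reached for small $\eps$.
\end{proof}

\subsection{Necessary condition}\label{sec:necessary}
Definition \ref{def:degree} requires that the noise should not appear before the algebraic variable. If it does appear first, no method can work on a bounded state space.
\begin{proposition}
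Let $k\ge1$ and $g_1(x_0)=\dots=g_k(x_0)=0$. Suppose that on $\bar U$ we have $Dg_jG=0$ for $j\le k$ and $Dg_j\sigma=0$ for $j<k$, and that $Dg_k\sigma$ vanishes nowhere. Then every family of approximate solutions satisfies $\E\tau_\eps\to0$.
\end{proposition}
\begin{proof}
The process $y_k=y_1^{(k-1)}$ has bounded drift and diffusion coefficients, so its laws are tight. Extend $y_1$ by zero to negative times and apply \eqref{eq:taylor}, letting first $\eps\to0$ and then $h\to0$. This gives $\sup_{t\le\tau_\eps}|y_k|\to0$ in probability, and $y_k$ is bounded. Ito's formula for $|y_k|^2$ gives
\[c\,\E\tau_\eps\le\E|y_k(\tau_\eps)|^2+C\,\E\int_0^{\tau_\eps}|y_k|\,dt\to0 .\qedhere\]
\end{proof}

\section{Limits of approximate solutions with unit probability}\label{sec:limits}
\subsection{The local cost and the main theorem}
Freeze $x$ in \eqref{eq:fast}. A probability measure $\mu$ on pairs $(Y,v)\in\R^{rp}\times\R^p$ with finite second moments is called \textit{stationary} for a matrix $a\ge0$ if $\int\mathcal A_a\phi\,d\mu=0$ for all $\phi\in C_c^\infty(\R^{rp})$, where
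\[\mathcal A_a\phi(Y,v)=\sum_{k<r}Y_{k+1}\cdot\nabla_{Y_k}\phi+v\cdot\nabla_{Y_r}\phi+\tfrac12\tr(a\,D^2_{Y_r}\phi).\]
Its \textit{area} is $\int Y_r\wedge v\,d\mu$. Let $\mathcal M(x)$ be the set of stationary measures for $a(x)$ that are supported in $\{|Y_1|\le1\}$.
\begin{definition}
The \textbf{local cost} is
\[\ell(x,\alpha)=\inf\Big\{\int|Q(x)^{-1}v|^2d\mu:\ \mu\in\mathcal M(x)\text{ has area }\alpha\Big\},\qquad x\in\bar U,\ \alpha\in\mathfrak A .\]
The \textbf{cost} of a generalized solution is $\mathcal J(z,\alpha,\tau)=\E\int_0^\tau\ell(z_t,\alpha_t)\,dt$.
\end{definition}
\begin{lemma}\label{lem:cost}
The function $\ell$ is upper semicontinuous, and
\[c\,(|\alpha|+\tr a(x))^\gamma\le\ell(x,\alpha)\le C(1+|\alpha|^\gamma).\]
Every $\mu\in\mathcal M(x)$ satisfies $\|Y_k\|_{L^2(\mu)}\le\|v\|_{L^2(\mu)}^{(k-1)/r}$ for $k\le r$.
\end{lemma}
\begin{proof}
\textit{Lower bound.} By a cutoff argument, quadratic test functions are allowed. Write $Y_{r+1}=v$ and $n_k=\|Y_k\|_{L^2(\mu)}$. Testing with $Y_k\cdot Y_{k+1}$ gives $n_{k+1}^2\le n_kn_{k+2}$ for $k<r$. As $n_1\le1$, it follows that $n_k\le n_{r+1}^{(k-1)/r}$. Testing with $|Y_r|^2$ gives $\tr a\le2n_rn_{r+1}$, and the area is at most $n_rn_{r+1}$. Since $n_rn_{r+1}\le n_{r+1}^{2/\gamma}$, the lower bound follows.

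\textit{Three operations.} The following facts are immediate from the definition.
\begin{enumerate}
\item[(i)] The scaling $Y_k\mapsto\lambda^{2(r-k)+1}Y_k$, $v\mapsto v/\lambda$ preserves $a$ and the area.
\item[(ii)] Applying a matrix $H$ to all $Y_k$ and $v$ replaces $a$ and the area $\alpha$ by $HaH^T$ and $H\alpha H^T$.
\item[(iii)] Convolution of stationary measures adds their matrices $a$. If one of them is centred, it also adds their areas and their integrals of $|Q^{-1}v|^2$.
\end{enumerate}

\textit{Upper bound.} Let $\kappa\le1$, let $S''$ lie in a bounded set of $p\times d$ matrices, and let $\alpha''\in\mathfrak A$. We claim that there is a centred stationary measure $\mu''$ for $S''S''^T$, with area $\alpha''$ and support in $\{|Y_1|\le\kappa\}$, such that
\begin{equation}\label{eq:small}
\int|v|^2d\mu''\le C_\kappa\big(|S''|^2+(|S''|+|\alpha''|)^\gamma\big).
\end{equation}
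Apply lemma \ref{lem:barrier} with $\kappa/2$ and $\theta=S''$. The time averages of the law of $(e,K(e))$ are tight, and by Ito's formula any limit point is stationary. Average such a limit with its reflection in the origin. The result is centred, has $\int|v|^2\le C_\kappa|S''|^2$, and has area $O_\kappa(|S''|)$.

To correct the area, let $Y_1$ rotate with angular speed $\omega$ on the circle of radius $\kappa/2$ in the $(i,k)$ coordinate plane, and let $Y_2,\dots,Y_r,v$ be its successive derivatives. The time average is stationary for $a=0$. It has area entry $\pm\kappa^2\omega^{2r-1}/8$, and $|v|^2=\kappa^2\omega^{2r}/4$. Mixtures of these measures realize any area $\beta$ with $\int|v|^2\le C_\kappa|\beta|^\gamma$. Convolution proves the claim, and the upper bound follows with $S''=S(x)$.

\textit{Semicontinuity.} Let $(x',\alpha')\to(x,\alpha)$, $S=S(x)$ and $S'=S(x')$. With the pseudoinverse $S^+$, put
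\[H=I+(S'-S)S^+,\qquad S''=S'(I-S^+S),\qquad\alpha''=\alpha'-H\alpha H^T .\]
Then $H\to I$, $S''\to0$, $\alpha''\to0$ and $a(x')=Ha(x)H^T+S''S''^T$. Take $\mu\in\mathcal M(x)$ with area $\alpha$. Apply (i) with $\lambda<1$, then apply (ii), and convolve with $\mu''$ for $\kappa=(1-\lambda)/2$. For $x'$ near $x$ the result is in $\mathcal M(x')$ and has area $\alpha'$. By \eqref{eq:small},
\[\limsup\ell(x',\alpha')\le\lambda^{-2}\int|Q(x)^{-1}v|^2d\mu .\]
Let $\lambda\to1$ and take the infimum over $\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the SDAE \eqref{eq:sdae} have relative degree $r$, let $x_0\in M\cap U$, and let $\delta=\eps^{1/(2r-1)}$.
\begin{enumerate}
\item[(a)] Let $(x^\eps,u^\eps,\tau_\eps)$ be approximate solutions, for a sequence $\eps\to0$, with $\sup\delta^2\cE_\eps<\infty$. There is a generalized solution $(z,\alpha,\tau)$ with values in $M$ such that, along a subsequence, $(x^\eps,\tau_\eps,W)$ converges in law to $(z,\tau,W)$ in the uniform topology and
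\[\liminf\delta^2\cE_\eps\ge\mathcal J(z,\alpha,\tau).\]
\item[(b)] Let $(z,\alpha,\tau)$ be a generalized solution with $z_t\in U$ for all $t\le\tau$. On extensions of its probability space there are approximate solutions, whose lifetime $\tau_\eps$ is the minimum of $\tau$ and the exit time of $x^\eps$ from $U$, such that
\[\PP(\tau_\eps\neq\tau)\to0,\qquad\sup_{t\le T}|x^\eps_t-z_t|\to0\ \text{ in probability},\qquad\limsup\delta^2\cE_\eps\le\mathcal J(z,\alpha,\tau).\]
\end{enumerate}
\end{theorem}
In particular, the process $z$ in (b) necessarily lies in $M$. Nothing is assumed in (a) about how the approximate solutions are constructed.

\subsection{Identification of the limits}
Only $Y_1$ is bounded by assumption, and the energy could concentrate on short intervals. The next lemma shows that such concentration cannot move the state. Put
\[q=2+\frac1r,\qquad A^\eps_t=\int_0^{t\wedge\tau_\eps}Y_r\wedge v\,dt' .\]
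\begin{lemma}\label{lem:reduce}
If $\sup\delta^2\cE_\eps<\infty$, then
\begin{equation}\label{eq:moments}
\E\int_0^{\tau_\eps}(|Y|^q+|v|^2)\,dt\le C,\qquad\E\sup_{t\le\tau_\eps}|y|^q\le C\delta^{1/r}.
\end{equation}
The processes $x^\eps$ and $A^\eps$ are tight as $\eps\to0$, and
\begin{equation}\label{eq:reduced}
x^\eps_t=x_0+\int_0^{t\wedge\tau_\eps}\Big(\bar f(x^\eps)\,dt'+\cR(x^\eps)\,dA^\eps+\bar\sigma(x^\eps)\,dW\Big)+o(1),
\end{equation}
where $o(1)$ tends to zero uniformly in $t$, in probability.
\end{lemma}
\begin{proof}
The bound on $v$ follows from \eqref{eq:uv}. Work in fast time. Put $Y=0$ for $s\le0$, and set $v$ and $S$ to zero outside the lifetime. For an integer $j\ge0$, let $b_j^2=\int_{j-1}^{j+1}|v|^2ds$, and let $m_j$ be the oscillation of $\int S\,dB$ on $[j-1,j+1]$. For $s\in[j,j+1]$ within the lifetime and $h\le1$, inequality \eqref{eq:taylor} gives
\[|Y(s)|\le C\big(h^{1-r}+h^{1/2}b_j+m_j\big).\]
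Choose $h=(1+b_j)^{-2/(2r-1)}$. Since $q(2r-2)/(2r-1)\le2$, we get
\[\sup_{[j,j+1]}|Y|^q\le C(1+b_j^2+m_j^q).\]
Now $\sum_j\E b_j^2\le C\delta^{-2}$ and $\E m_j^q\le C$, and there are $O(\delta^{-2})$ intervals. Hence $\sum_j\E\sup_{[j,j+1]}|Y|^q\le C\delta^{-2}$. Together with $|y|\le\delta|Y|$, this proves \eqref{eq:moments}.

As $1/q+1/2<1$, the process $|Y_r||v|$ is bounded in $L^{q'}(dt\otimes\PP)$ for some $q'>1$. Apply Ito's formula to $\Pi(x^\eps)$, using $Gu=N(w-g_{r+1})$ and lemma \ref{lem:pi}. All errors are $O(|y_r|)$, except for a drift of size
\[|y_r|^2|w|=|y_r|\,|Y_r||v| .\]
Their contributions vanish by \eqref{eq:moments}, which proves \eqref{eq:reduced}. Tightness follows from the $L^{q'}$ bound and the boundedness of the coefficients.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}(a)]
Define random measures $\nu_\eps$ by $\int\psi\,d\nu_\eps=\int_0^{\tau_\eps}\psi(t,Y_t,v_t)\,dt$, and let $Z_\eps=\int(|Y|^q+|v|^2)d\nu_\eps$. By lemma \ref{lem:reduce}, the family $(x^\eps,\tau_\eps,A^\eps,W,\nu_\eps,Z_\eps)$ is tight. Pass to a subsequence with limit $(z,\tau,A,W,\nu,Z)$. By Skorokhod's theorem we may assume almost sure convergence. By \eqref{eq:moments}, $z$ takes values in $M$.

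The time marginal of $\nu$ is $1_{t<\tau}dt$. Hence $\nu=1_{t<\tau}\,dt\,\mu_t$, where for almost every $t$ the probability measure $\mu_t$ is supported in $\{|Y_1|\le1\}$ and has finite second moments. Almost surely $Z_\eps$ is bounded. So integrals over $[0,t]$ of continuous functions bounded by $C(1+|Y|)(1+|v|)$ pass to the limit. In particular
\[A_t=\int_0^{t\wedge\tau}\alpha_{t'}dt',\qquad\alpha_t=\int Y_r\wedge v\,d\mu_t .\]
For $\phi\in C_c^\infty$, Ito's formula gives
\[\int_0^{t\wedge\tau_\eps}\mathcal A_{a(x^\eps)}\phi(Y,v)\,dt'=\delta^2\big(\phi(Y_{t\wedge\tau_\eps})-\phi(0)\big)-\delta\int_0^{t\wedge\tau_\eps}\nabla_{Y_r}\phi\cdot S\,dW\longrightarrow0\]
in probability. Using a countable family of test functions, we conclude that almost surely $\mu_t\in\mathcal M(z_t)$ for almost every $t<\tau$. By \eqref{eq:uv}, lower semicontinuity and Fatou's lemma,
\[\liminf\delta^2\cE_\eps\ge\E\int_0^\tau\!\!\int|Q(z_t)^{-1}v|^2d\mu_t\,dt\ge\E\int_0^\tau\ell(z_t,\alpha_t)\,dt .\]
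Lemma \ref{lem:cost} now gives $\E\int_0^\tau|\alpha|^\gamma dt<\infty$.

Independence of the increments of $W$ from the past is preserved in the limit. So $W$ is a Wiener process for the filtration generated by $(z_t,t\wedge\tau,A_t,W_t)$. For its usual augmentation, $\tau$ is a stopping time and $\alpha=dA/dt$ has a progressively measurable version. The theorem on convergence of integrals, applied to \eqref{eq:reduced}, gives \eqref{eq:limit}.
\end{proof}

\subsection{Construction of approximate solutions with a given limit}
We join short pieces of nearly optimal stationary processes. These pieces are built for frozen coefficients, so they do not carry quite the right noise. Lemma \ref{lem:barrier} absorbs the difference at small cost and keeps the constraint with unit probability.
\begin{lemma}\label{lem:build}
Let $\tau\le T$ be a stopping time, $\beta$ a bounded continuous adapted process in $\mathfrak A$, and $\zeta>0$. There is $L>0$ with the following property. For all small $\eps$, an extension of the probability space carries an approximate solution, whose lifetime $\tau_\eps$ is the minimum of $\tau$ and the exit time from $U$, such that
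\[\E\sup_{t\le\tau_\eps}\Big|A^\eps_t-\int_0^t\beta\,dt'\Big|\le\zeta,\qquad\delta^2\cE_\eps\le\E\int_0^{\tau_\eps}\ell(x^\eps_{[t]},\beta_{[t]})\,dt+\zeta .\]
Here $[t]$ is the largest multiple of $L\delta^2$ not exceeding $t$.
\end{lemma}
\begin{proof}
Fix $\kappa,\rho\in(0,\frac12)$ and $L\ge3$. In this proof $C$ may depend on $\sup|\beta|$, but not on $\kappa,\rho,L,\eps$.

\textit{Step 1: stationary pieces.} Divide $\bar U\times\{|\alpha|\le\sup|\beta|\}$ into finitely many Borel cells $\mathcal C_i$ of diameter at most $\rho$. By operation (i) with $\lambda=1-\kappa$, there are $(x_i,\alpha_i)\in\mathcal C_i$ and $\mu_i\in\mathcal M(x_i)$, with area $\alpha_i$ and support in $\{|Y_1|\le1-\kappa\}$, such that
\begin{equation}\label{eq:cell}
\int|Q(x_i)^{-1}v|^2d\mu_i\le(1-\kappa)^{-2}\Big(\inf_{\mathcal C_i}\ell+\rho\Big).
\end{equation}
Replace $v$ by its conditional mean $v_i(Y)$. This preserves stationarity, the area and \eqref{eq:cell}. By lemma \ref{lem:cost} the second moments of $\mu_i$ are at most $C$. The superposition principle gives a weak solution $(Y^i,B^i)$ of \eqref{eq:fast} on $[0,L]$, with $v=v_i(Y)$ and $S=S(x_i)$, in which $(Y^i,v_i(Y^i))$ has law $\mu_i$ at every time, including time $0$. By continuity, $|Y^i_1|\le1-\kappa$ at all times almost surely.

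Divide fast time into blocks $[jL,(j+1)L]$, continuing $W$ beyond $T$ if necessary. For each $i$ and $j$, sample $Y^{ij}$ from the conditional law of $Y^i$ given that $B^i$ equals the increments of $B$ on block $j$. Do this conditionally independently given the original probability space. The conditional law of $Y^i|_{[0,s]}$ depends only on $B^i|_{[0,s]}$. Therefore, as in the Yamada--Watanabe construction \cite[Section IV.1]{IW}, $W$ remains a Wiener process when $Y^{ij}(s)$ is revealed at fast time $jL+s$. Let $\mathcal G_j$ be generated by the original filtration at the start of block $j$ and by the pieces of earlier blocks. The pieces of block $j$ are independent of $\mathcal G_j$.

\textit{Step 2: the control.} Take a smooth $\chi:[0,L]\to[0,1]$ that vanishes near $0$ and $L$ and equals $1$ on $[1,L-1]$, with derivative bounds independent of $L$. At the start of block $j$, let $i=i_j$ be the cell that contains the current value of $(x^\eps,\beta)$. On this block put
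\[\bar Y_1(jL+s)=\chi(s)\,Y_1^{ij}(s),\]
and let $\bar Y_2,\dots,\bar Y_r$ be the successive derivatives of $\bar Y_1$. Then $\bar Y$ is continuous across blocks, and
\[d\bar Y_r=\bar v\,ds+\chi S(x_i)\,dB .\]
On the part $[1,L-1]$ of the block, $(\bar Y,\bar v)=(Y^{ij},v_i(Y^{ij}))$. Elsewhere $|\bar Y|+|\bar v|\le C(|Y^{ij}|+|v_i(Y^{ij})|)$.

Let $K$ be given by lemma \ref{lem:barrier} with $\Theta=1+2\sup|S|$. Define $u$ by \eqref{eq:uv} with
\[v=\bar v+K(e),\qquad e=Y-\bar Y .\]
The resulting equation for $x^\eps$ is locally Lipschitz, with a random Lipschitz constant that is integrable in time, so it can be solved block by block. The process $e$ satisfies the equation of lemma \ref{lem:barrier} with $\theta=S(x^\eps)-\chi S(x_i)$. Hence the solution exists up to $\tau_\eps$, and $|e|\le\kappa$. It follows that $|Y_1|\le1$, so we have an approximate solution with unit probability.

\textit{Step 3: the correction is small.} Let $\|\cdot\|$ be the norm of $L^2(dt\otimes\PP)$ on $\{t<\tau_\eps\}$. We have
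\[\|\bar Y\|+\|\bar v\|\le C,\qquad\|K(e)\|\le C_\kappa\|\theta\| .\]
Thus $\delta^2\cE_\eps$ is bounded, and lemma \ref{lem:reduce} shows that $\omega_\eps=\sup_t|x^\eps_t-x^\eps_{[t]}|\to0$ in probability. Where $\chi=1$ we have $|\theta|\le C(\rho+\omega_\eps)$. The remaining part of each block has relative length at most $2/L$. Therefore
\[\limsup_{\eps\to0}\|K(e)\|\le C_\kappa(\rho+L^{-1/2}).\]
Given $\kappa$, choose $\rho\le\kappa$ and $L\ge1/\kappa$ so that the right side is at most $\kappa$. By the Cauchy--Schwarz inequality, replacing $(Y,v)$ by $(\bar Y,\bar v)$ then changes $A^\eps$ by at most $C\kappa+o(1)$ in expected supremum. It changes $\delta^2\cE_\eps$ by at most $C\kappa+o(1)$.

\textit{Step 4: averaging.} Given $\mathcal G_j$, the law of $(\bar Y,\bar v)$ on block $j$ is one of finitely many laws, which do not depend on $\eps$. The average of $\bar Y_r\wedge\bar v$ over the block has conditional mean $\alpha_{i_j}+O(1/L)$. This is within $C\kappa$ of the value of $\beta$ at the start of the block.

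The deviations of the block averages from their conditional means are uniformly integrable martingale differences, and there are $O(\delta^{-2})$ of them. By truncation and Doob's inequality, the maximum of their partial sums, multiplied by $L\delta^2$, tends to zero in $L^1$. By uniform integrability, the largest contribution of a single block also tends to zero in $L^1$. Since $\beta$ is bounded and continuous,
\[\limsup_{\eps\to0}\E\sup_{t\le\tau_\eps}\Big|A_t^\eps-\int_0^t\beta\,dt'\Big|\le C\kappa .\]

For the energy, on block $j$,
\[|Q(x^\eps)^{-1}\bar v|^2\le|Q(x_{i_j})^{-1}\bar v|^2+C(\rho+\omega_\eps)|\bar v|^2 .\]
The variable $\omega_\eps$ is bounded and $|\bar v|^2$ is uniformly integrable, so the last term contributes at most $C\kappa+o(1)$. By \eqref{eq:cell}, the block average of the first term has conditional mean at most $\ell(x^\eps_{[t]},\beta_{[t]})+C\kappa$. Sum over the blocks that start before $\tau_\eps$, this event being in $\mathcal G_j$. We obtain
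\[\delta^2\cE_\eps\le\E\int_0^{\tau_\eps}\ell(x^\eps_{[t]},\beta_{[t]})\,dt+C\kappa+o(1).\]
It remains to take $\kappa$ small.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}(b)]
Set $\alpha=0$ after $\tau$, and approximate it in $L^\gamma(dt\otimes\PP)$ by bounded continuous adapted processes. Lemma \ref{lem:build} and a diagonal argument give approximate solutions, time grids with mesh tending to zero, and processes $\beta^\eps$ with $\beta^\eps_{[\cdot]}\to\alpha$ in $L^\gamma$, such that
\begin{equation}\label{eq:diag}
\E\sup_{t\le\tau_\eps}\Big|A^\eps_t-\int_0^t\alpha\,dt'\Big|\to0,\qquad\delta^2\cE_\eps\le\E\int_0^{\tau_\eps}\ell(x^\eps_{[t]},\beta^\eps_{[t]})\,dt+o(1).
\end{equation}
By lemma \ref{lem:cost}, $\delta^2\cE_\eps$ is bounded, so lemma \ref{lem:reduce} applies.

The processes $\cR(x^\eps)$ are tight, and $A^\eps$ has bounded expected variation. Approximating $\cR(x^\eps)$ by step functions and using \eqref{eq:diag}, we find that $\int\cR(x^\eps)(dA^\eps-\alpha\,dt)\to0$ uniformly on $[0,\tau_\eps]$, in probability. Thus $x^\eps$ solves \eqref{eq:limit} on $[0,\tau_\eps]$ up to an error that tends to zero in the same sense.

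Stop when this error exceeds a small level or $\int|\alpha|dt$ exceeds a large one. Gronwall's lemma, with the increasing process $\int(1+|\alpha|)dt$, then gives $\sup_{t\le\tau_\eps}|x^\eps_t-z_t|\to0$ in probability. Each path of $z$ on $[0,\tau]$ has positive distance from $\partial U$, so $\PP(\tau_\eps<\tau)\to0$.

Finally, the integrand in \eqref{eq:diag} is bounded by $C(1+|\beta^\eps_{[t]}|^\gamma)$, which is uniformly integrable. Upper semicontinuity of $\ell$ gives $\limsup\delta^2\cE_\eps\le\mathcal J(z,\alpha,\tau)$.
\end{proof}

\subsection{Uniqueness of the limit and least energy}
We can now answer the first question of the introduction.
\begin{corollary}\label{cor:frob}
Let the SDAE have relative degree $r$, and let $x_0\in M\cap U$.
\begin{enumerate}
\item[(a)] Suppose that the Frobenius condition holds on $M$. Then every family of approximate solutions with $\cE_\eps=O(\eps^{-2/(2r-1)})$ satisfies $\sup_{t\le\tau_\eps}|x^\eps_t-z^0_t|\to0$ in probability.
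\item[(b)] Suppose that it fails at $x_0$. Then there are two families with energy of this order whose limits have a common positive lifetime and are almost surely different.
\item[(c)] Suppose that $r=1$ and that the Frobenius condition holds in a neighbourhood of $M$. Then the conclusion of (a) holds with no bound on the energy.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By \eqref{eq:moments} and compactness, the distance from $x^\eps$ to $M$ tends to zero uniformly, in probability. Since $\cR=0$ on $M$ and $A^\eps$ has bounded expected variation, the term $\int\cR(x^\eps)dA^\eps$ in \eqref{eq:reduced} vanishes in the limit. Apply Gronwall's lemma.

(b) Choose a constant $\alpha$ with $\cR(x_0)\alpha\ne0$, and let $z$ solve \eqref{eq:limit}. Let $\tau\le T$ be the first time at which $z$ or $z^0$ leaves a small ball about $x_0$, or $T$ if neither does. On the event that $z=z^0$ on $[0,\tau]$, subtracting the two equations gives $\cR(x_0)\alpha=0$. So this event has probability zero. Apply theorem \ref{thm:main}(b) to both solutions.

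(c) By lemma \ref{lem:pi} the fields $N_i$ commute near $M$. Let $\hat\Pi(x)$ be the image of $x$ under the time-one flow of $-\sum_i\eta^iN_i$, where $\eta=g(x)$. Then $D\hat\Pi\,G=0$, and $\hat\Pi$ agrees with $\Pi$ to second order on $M$. Ito's formula for $\hat\Pi(x^\eps)$ gives \eqref{eq:reduced} without the term in $A^\eps$, using only $|g(x^\eps)|\le\eps$.
\end{proof}
\begin{remark}
For $r=2$ the bound on the energy cannot be dropped. Consider $dy_1=y_2dt$, $dy_2=u\,dt+dW$, $dz=y_2^2dt$, started at zero, with the constraint $y_1=0$. Take the solution of proposition \ref{prop:exist} for the tolerance $\eps/2$, and add the motion $y_1=\frac\eps4(1-\cos(t/\eps))$. Then $z_t\to t/32$, whereas the canonical solution is zero.
\end{remark}

For the second question, let $\cE^*_\eps$ be the infimum of the energy over all $\eps$-approximate solutions, on all filtered probability spaces, that live until time $T$ or until they leave $U$.
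\begin{corollary}\label{cor:energy}
If in addition $M\subset U$, then
\[\lim_{\eps\to0}\eps^{2/(2r-1)}\cE^*_\eps=V:=\min\E\int_0^T\ell(z_t,\alpha_t)\,dt<\infty,\]
where the minimum is over generalized solutions in $M$ with lifetime $T$. If $S(x_0)\ne0$, then $V>0$. Every asymptotically optimal family has a subsequence that converges in law to a minimizer.
\end{corollary}
\begin{proof}
By proposition \ref{prop:exist}, $\delta^2\cE^*_\eps$ is bounded. For any competing family with $\delta^2\cE_\eps$ bounded, \eqref{eq:moments} shows that the probability of reaching $\partial U$ tends to zero. So its limits have lifetime $T$. Theorem \ref{thm:main}(a) gives the lower bound and theorem \ref{thm:main}(b) gives the upper bound. Together they show that the limits of asymptotically optimal families are minimizers. If $S(x_0)\ne0$, a minimizer has positive cost by lemma \ref{lem:cost} and the continuity of $z$.
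\end{proof}

\subsection{Examples}
We first compute $\ell$ when $r=1$, $a=s^2I$ with $s>0$, and $Q=bI$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on the unit ball of $\R^p$, with positive eigenfunction $\psi$ and $\int\psi^2=1$. The density $\psi^2$ with $v=s^2\nabla\psi/\psi$ is stationary, has zero area, and has $\int|v|^2=s^4\lambda_1$.

Conversely, let $(\lambda',\psi')$ be the corresponding pair for a slightly larger ball, and let $\phi=-2s^2\log\psi'$. On the closed unit ball,
\[\mathcal A_a\phi+|v|^2\ge\tfrac12s^2\Delta\phi-\tfrac14|\nabla\phi|^2=s^4\lambda' .\]
Integrating against a stationary measure and letting $\lambda'\to\lambda_1$ gives
\begin{equation}\label{eq:iso}
\ell(x,\alpha)\ge\ell(x,0)=s^4\lambda_1/b^2 .
\end{equation}
For $p=2$, adding a rigid rotation to $v$ preserves the density $\psi^2$. It shows that $\ell(x,\alpha)\le\ell(x,0)+C|\alpha|^2$.

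\medskip\noindent\textbf{\textit{Example 1.}} The first example of \cite{SR} is
\[dx=(x+x^2+u)dt+0.2\,dW,\qquad 2x-x^3=0.5\sin4t,\qquad x(0)=0 .\]
Let $z_t$ be the continuous root with $z_0=0$, and take for $U$ a small neighbourhood of its graph over $[0,T]$. Here $r=p=1$, $Q=2-3x^2$, $S=0.2\,Q$ and $\lambda_1=\pi^2/4$. By theorem \ref{thm:main} and \eqref{eq:iso}, among families whose lifetimes tend to $T$ the least energy is asymptotic to
\[\frac{(0.2)^4\pi^2}{4\eps^2}\int_0^T(2-3z_t^2)^2dt .\]

\medskip\noindent\textbf{\textit{Example 2.}} A mechanical system with random forces and a holonomic constraint is given by
\[d\mathsf q=\mathsf v\,dt,\qquad d\mathsf v=\big(F(\mathsf q,\mathsf v)+Dg(\mathsf q)^Tu\big)dt+\Sigma(\mathsf q,\mathsf v)\,dW,\qquad g(\mathsf q)=0,\]
where $Dg$ has full row rank. Here $r=2$ and $Q=Dg\,Dg^T$. The fields $G_i$ depend only on $\mathsf q$ and act only on $\mathsf v$, so they commute. Hence every method with energy $O(\eps^{-2/3})$ converges to the solution of
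\[d\mathsf q=\mathsf v\,dt,\qquad d\mathsf v=(I-Dg^TQ^{-1}Dg)(F\,dt+\Sigma\,dW)-Dg^TQ^{-1}D^2g(\mathsf v,\mathsf v)\,dt .\]
If $Dg\,\Sigma\ne0$ initially, no smaller order of energy is possible unless the lifetime tends to zero. The gravitational example of \cite{SR} also has $r=2$, so its optimal order is $\eps^{-2/3}$ as well.

\medskip\noindent\textbf{\textit{Example 3.}} The cheapest approximate solutions need not converge to the canonical solution. Consider
\[dx_i=u_i\,dt+e^{x_3}dW^i\quad(i=1,2),\qquad dx_3=(x_1u_2-x_2u_1)\,dt,\qquad x_1=x_2=0,\]
started at the origin. Here $[G_1,G_2]=(0,0,2)$. The limit equation is $\dot z_3=2\alpha^{12}$, so $z^0=0$. A family with lifetimes tending to $T$ that converges to $z^0$ has $\liminf\eps^2\cE_\eps\ge\lambda_1T$. On the other hand, the constant $\alpha^{12}=-h$ has cost at most
\[\int_0^T(\lambda_1e^{-8ht}+Ch^2)\,dt,\]
which is less than $\lambda_1T$ for small $h>0$. It pays to circulate inside the tube, because the circulation carries the state to a region where the noise is weaker.

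\subsection{Comparison with approximate solutions with bounded probability}
The second method of \cite{SR} allows the bound $|g|\le\eps$ to fail with some probability $\pi_0<1$. This cannot improve the order of the energy. Suppose that $M\subset U$ and that $S$ vanishes nowhere on $M$. Then $\ell_*=\inf_{M\times\mathfrak A}\ell$ is positive by lemma \ref{lem:cost}.

Consider controls that keep $|g|\le\eps$ until time $T$ or the exit from $U$, with probability at least $1-\pi_0$. Stopping also at the first violation turns them into approximate solutions with unit probability. Along any sequence with $\delta^2\cE_\eps$ bounded, the limit in theorem \ref{thm:main}(a) has $\PP(\tau=T)\ge1-\pi_0$. Hence
\[\liminf_{\eps\to0}\eps^{2/(2r-1)}\cE_\eps\ge(1-\pi_0)\,T\ell_* .\]
By proposition \ref{prop:exist}, giving up unit probability therefore saves at most a constant factor.

\section{Concluding remarks}\label{sec:conclusion}
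For equations of the form \eqref{eq:sdae} with a common relative degree, we have described all limits of approximate solutions with energy $O(\eps^{-2/(2r-1)})$, away from the boundary of the state space, together with the cost of each limit. Under the Frobenius condition there is only one limit, and it can be taken as the solution of the ill-posed equation. This covers every such equation with a single constraint, and mechanical systems with holonomic constraints. Without the Frobenius condition the SDAE is an incomplete model, because the mean area swept out around the constraint must also be specified or selected by its cost. We have not treated unequal relative degrees, points where $Q$ is singular, or algebraic variables in the diffusion coefficient.

\end{document}
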